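\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Attribute disclosure in latent space anonymization: an all-or-nothing noise threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attribute disclosure in latent space anonymization}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) and its outlier-resistant version ICSA mask a data set by permuting the columns of a latent representation whose basis is estimated from the data and kept secret. We determine when this protects against an intruder who knows $q$ of the $p$ variables of each of the $n$ subjects. We assume i.i.d.\ records with a density, fixed $1\le q<p$ and a non-degenerate basis, and we allow Gaussian noise of size $\delta\ge0$ in the release. If $\delta=o(n^{-p/q})$, which includes both methods as published, an algorithm running in time polynomial in $n$ recovers the remaining variables of all but $o(n)$ subjects with vanishing error. It needs no knowledge of the basis, the scatter matrices or the distribution. If instead $n^{p/q}\delta\to\infty$ and the records have a finite logarithmic moment, then, asymptotically and on average over subjects, the release helps no intruder to predict any binary attribute better than the population distribution does. In this model, noise of size $1/n$ therefore turns an invertible release into one with a formal guarantee. When $q$ variables are integer-valued and are not rounded back, and the others are continuous, almost all records can be reconstructed from the noiseless release without any side information.

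\keywords{Data anonymization \and Invariant coordinate selection \and Attribute disclosure \and Reconstruction attack \and Statistical disclosure control}
\end{abstract}

\section{Introduction}\label{sec:intro}

This work asks whether permuting data in a latent space protects the subjects. We write each row of the data matrix $X\in\R^{n\times p}$ as $x_k=(u_k,w_k)$, where the \textit{key} $u_k\in\R^q$ is known to an intruder and $w_k\in\R^{p-q}$ is confidential. The effect of releasing an anonymized data set then lies between two extremes.

\begin{enumerate}
\item[(i)] (Disclosure) The intruder recovers $w_k$ almost exactly for almost every subject.
\item[(ii)] (Protection) The intruder predicts the subjects' attributes no better than someone who knows only the keys and the population distribution.
\end{enumerate}

\textit{Spectral anonymization} (SA) \cite{lasko} permutes each principal component independently and transforms the result back. Its asymptotic utility was derived in \cite{pv24}. Perkonoja and Virta \cite{pv26} proved that SA reproduces a sufficiently strong outlier. They proposed \textit{invariant coordinate selection anonymization} (ICSA), which performs the permutations in the ICS basis \cite{tyler} of two possibly robust scatter matrices, and they left formal privacy guarantees as an open problem. In \cite{pv24,pv26}, privacy is measured by distances between original and released rows. Such measures are known to miss attacks on synthetic data \cite{ganev}, and here they do not account for an intruder who combines several released rows.

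We study the release $Y$ obtained by running SA or ICSA and adding independent $\cN(0,\delta_n^2)$ noise to each entry, so that $\delta_n=0$ gives the published methods. Theorem~\ref{thm:main} shows that both extremes occur and that the single scale $n^{-p/q}$ separates them. The basis may be any function of the data satisfying Assumption~\ref{ass:basis} of Section~\ref{sec:methods}, which keeps it well-conditioned and certain of its minors away from zero. For a binary attribute $\psi:\R^p\to\{0,1\}$, let
\[
A(\psi)=\E\Big[\max_{a\in\{0,1\}}\PP\{\psi(x_1)=a\mid u_1\}\Big]
\]
be the best accuracy attainable without the release.

\begin{theorem}\label{thm:main}
Fix $1\le q<p$. Let $x_1,\ldots,x_n$ be i.i.d.\ from a fixed distribution with a Lebesgue density on $\R^p$, and let Assumption~\ref{ass:basis} hold.
\begin{itemize}
\item[(i)] Suppose $n^{p/q}\delta_n\to0$. Let $r_n>0$ satisfy $\delta_n=o(r_n)$, $r_n=o(n^{-p/q})$ and $1/r_n\le n^{\mathcal O(1)}$. There is an algorithm which computes $\hat w_1,\ldots,\hat w_n$ from $Y$ and $u_1,\ldots,u_n$ in $n^{\mathcal O(1)}$ arithmetic operations, such that
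\[
\frac1n\,\#\{k:\|\hat w_k-w_k\|\le r_n\}\to1\quad\text{in probability}.
\]
The algorithm depends neither on the distribution nor on the rule that selects the basis.
\item[(ii)] Suppose $n^{p/q}\delta_n\to\infty$ and $\E\log(1+\|x_1\|)<\infty$. Then
\[
\sup_{\psi,\hat\psi}\Big[\frac1n\sum_{k=1}^n\PP\{\hat\psi_k(Y,u_1,\ldots,u_n)=\psi(x_k)\}-A(\psi)\Big]\to0,
\]
where the supremum is over all measurable binary attributes and predictors.
\end{itemize}
\end{theorem}

In practical terms, part (i) says that the weakness of SA is not confined to outliers and that robust scatter matrices do not remove it. Under the assumptions of the theorem, one known variable suffices to undo the noiseless anonymization of almost every subject. Part (ii) supplies a remedy: since $p/q>1$, noise of size $1/n$ is enough.

The closest results concern matching problems. Wang and Hu \cite{wanghu}, following \cite{wee}, find the threshold for aligning several shuffled views with a known Gaussian or product law, up to a factor $1\pm\varepsilon$ in an information of order $\log n$. Their example of Gaussian views under one near-linear constraint has the exponent of our case $q=1$. Lufkin, Wu and Xu \cite{lwx} find the noise exponents for Gaussian linear regression with one unknown permutation and unknown coefficients. In data masking, known records have been used to attack a secret rotation, without permutations of the components \cite{giannella}.

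Our setting differs in that the shuffled views are never observed. They are mixed by a secret matrix, which is itself computed from the data being attacked. Moreover, Theorem~\ref{thm:main} allows a general density, loses no power of $n$ on either side, and excludes inference about attributes, whereas a matching lower bound only excludes finding the permutations. We borrow the classification of false tuples by partitions, as in \cite{wanghu}, and the search over a net, as in \cite{lwx}.

Our contributions are the following. (i) We give a reconstruction attack on SA and ICSA, based on the fact that a wrong basis cannot reproduce many keys. (ii) We prove a matching protection result which is, to our knowledge, the first formal privacy guarantee for a version of ICSA. (iii) We show that an integer-valued variable that is not rounded back can replace the intruder's side information.

Section~\ref{sec:methods} describes the release and the attack, Section~\ref{sec:results} presents further results, and Section~\ref{sec:discussion} discusses their scope. Proofs are in Appendix~\ref{sec:proofs}.

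\section{Methods}\label{sec:methods}

\subsection{Latent space anonymization}

Let $B$ be an invertible $p\times p$ matrix computed from $X$. In ICSA, $B=V'S_1^{-1/2}(X)$, where $S_1$ is the first scatter matrix and $V$ contains the eigenvectors of the second scatter matrix of the standardized data. In SA, $B'$ is the eigenvector matrix of the sample covariance matrix.

Denote the rows of $B$ by $b_l'$ and the columns of $B^{-1}$ by $a_l$, and put $P_l=a_lb_l'$. Then $\sum_lP_l=I_p$, $P_l^2=P_l$, and $P_jP_l=0$ for $j\ne l$. The location vector cancels in the back-transformation, so the rows of $Y$ are
\begin{equation}\label{eq:release}
y_i=\sum_{l=1}^pP_l\,x_{\pi_l(i)}+\delta_n\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Here the permutations $\pi_l$ are uniform and the $\xi_i$ are standard normal, all independent of each other and of $(X,B)$. We call the $x_k$ \textit{records} and the $y_i$ \textit{rows}, and say that row $i$ \textit{contains} the records $\pi_1(i),\ldots,\pi_p(i)$.

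\subsection{Condition on the basis}

Put $s=p-q$. For $K\ge1$, let $\cB_K$ be the compact set of matrices $B$ with operator norms $\|B\|,\|B^{-1}\|\le K$, such that every $s\times s$ minor of the last $s$ columns of $B$ has absolute value at least $1/K$.

\begin{assumption}\label{ass:basis}
$\lim_{K\to\infty}\limsup_{n\to\infty}\PP(B\notin\cB_K)=0$.
\end{assumption}

Some condition is needed, since for $B=I_p$ the keys are permuted separately from everything else. For $q=1$, the minors are non-zero exactly when the key has a non-zero loading on each latent component. The assumption holds in two standard situations.

\begin{itemize}
\item The basis converges in probability, up to the order and signs of its rows, to an invertible matrix for which these minors are non-zero. For SA with finite second moments, this covers Lebesgue-almost every population covariance matrix.
\item The data are normal with any covariance matrix $\Sigma\succ0$, both scatters are affine equivariant, $S_1$ is consistent for a positive multiple of $\Sigma$, and the sample eigenvalues are almost surely distinct. By equivariance, $B\Sigma^{1/2}$ then converges in distribution, up to row signs, to a multiple of a uniform orthogonal matrix. The limiting minors are thus almost surely non-zero.
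\end{itemize}

\subsection{Reconstruction algorithm}\label{sec:algorithm}

Besides $Y$, the algorithm takes a set $\Gamma\subset\R^q$ of possible keys and a target accuracy $r=r_n$. Put $t=\max\{(\delta_nr)^{1/2},r/n\}$, and let $K=K_n\to\infty$ slowly, as specified in the appendix. Let $\cN$ be the set of matrices in $\cB_K$ whose entries are integer multiples of $t/n$.

\begin{enumerate}
\item For each $\tilde B\in\cN$, with projections $\tilde P_j$, and each ordered tuple $\tau=(i_1,\ldots,i_p)$ of distinct rows, compute
\[
\hat x_\tau=\sum_{j=1}^p\tilde P_j\,y_{i_j}.
\]
Call $\tau$ \textit{admissible} if the key part of $\hat x_\tau$ is within distance $t$ of $\Gamma$.
\item For each $\tilde B$, scan the admissible tuples in any order. Accept a tuple unless its set of rows has already been accepted, or one of its rows already belongs to $p$ accepted tuples.
\item Choose the $\tilde B$ with the most accepted tuples and output their points $\hat x_\tau$.
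\end{enumerate}

The output has at most $n$ points. Since $|\cN|\le(2Kn/t+1)^{p^2}$, the number of candidates is polynomial in $n$ and $1/r$ for fixed $p$.

\section{Results}\label{sec:results}

\paragraph{Reconstruction} Part (i) of Theorem~\ref{thm:main} follows from a more general statement. A set is \textit{$h$-separated} if its distinct points are at least $h$ apart.

\begin{proposition}\label{prop:attack}
Fix $1\le q<p$. Let the records be i.i.d.\ from a fixed distribution under which $w_1$ has a Lebesgue density given $u_1$, and let Assumption~\ref{ass:basis} hold. Let $\Gamma$ be an $h_n$-separated set, $h_n\le1$, which is a function of the keys and contains $u_k$ for all but $o_P(n)$ indices $k$. Suppose that
\[
\delta_n=o(r_n),\qquad 1/r_n\le n^{\mathcal O(1)},\qquad \theta_n:=n^{p-1}(r_n/h_n)^q\to0 .
\]
Then $n-o_P(n)$ records can be matched one-to-one with output points lying within distance $r_n$ of them.
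\end{proposition}

For the true basis, the idea is that the $p$ rows containing a record reassemble it, while only $o(n)$ of the other tuples come close to $\Gamma$. For a wrong basis, $\hat x_\tau$ mixes up to $p^2$ records, and one must exclude cancellations that keep its key part near $\Gamma$. Lemma~\ref{lem:algebra} does this for all candidate bases at once.

Taking $\Gamma=\mathbb Z^q$ and $h_n=1$ in Proposition~\ref{prop:attack} gives an attack that uses no side information.

\begin{theorem}\label{thm:integer}
Fix $1\le q<p$. Let the records be i.i.d.\ from a fixed distribution under which $u_1\in\mathbb Z^q$ and $w_1$ has a Lebesgue density given $u_1$, and let Assumption~\ref{ass:basis} hold. Suppose $\delta_n=o(r_n)$, $r_n=o(n^{-(p-1)/q})$ and $1/r_n\le n^{\mathcal O(1)}$. Then, from the release \eqref{eq:release} alone and in $n^{\mathcal O(1)}$ arithmetic operations, one can compute at most $n$ points that reproduce all but $o_P(n)$ records to within $r_n$.
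\end{theorem}

A variable such as age in years can thus expose all the continuous measurements. In \cite{pv26}, binary variables are discretized again after the anonymization. Theorem~\ref{thm:integer} does not apply to variables treated in this way, and it gives a privacy reason to treat every discrete variable so.

\paragraph{Outliers} Both theorems allow contaminated and heavy-tailed distributions. Since only $o_P(n)$ subjects escape the attack, almost all members of any outlying group of fixed positive probability are disclosed. This holds whatever the robustness class of the scatters, provided that Assumption~\ref{ass:basis} is met.

\paragraph{Protection and utility} The noise required by part (ii) of Theorem~\ref{thm:main} is far below the sampling error.

\begin{corollary}\label{cor:utility}
In the setting of Theorem~\ref{thm:main}, let $\E\|x_1\|^2<\infty$ and $\delta_n=1/n$. Then the conclusion of part (ii) holds, and the sample mean and covariance matrix of $Y$ differ from those of the noiseless release by $\mathcal O_P(1/n)$.
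\end{corollary}

In particular, the $\sqrt n$-limiting distributions obtained for SA in \cite{pv24} are unchanged.

\section{Discussion}\label{sec:discussion}

For continuous i.i.d.\ data of fixed dimension and a non-degenerate basis, the protection given by latent space permutation is governed by the precision of the release. The choice of scatter matrices does not move the threshold. The releases with $\delta_n=0$ and $\delta_n=1/n$ are almost identical as point clouds, yet they lie at opposite extremes of disclosure. Distances between original and released rows are therefore not sufficient evidence of privacy.

The results have limitations. First, they are asymptotic and leave open the window $\delta_n\asymp n^{-p/q}$. Second, the running time of the attack is a polynomial of high degree, and we do not claim that it is practical. Third, Theorem~\ref{thm:main} assumes exactly known keys, and neither theorem covers data in which every variable is coarsely rounded. We also do not claim that the exponent in Theorem~\ref{thm:integer} is optimal.

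Finally, part (ii) is a distributional guarantee, averaged over subjects and measured against an imputation baseline as advocated in \cite{jayaraman}. It is not differential privacy, and it cannot extend to a single gross outlier. Indeed, \eqref{eq:release} gives $\sum_iy_i=\sum_kx_k+\delta_n\sum_i\xi_i$ for every basis. If all other records have norm at most $M$, the sum of the released rows locates the outlier to within $nM+\mathcal O_P(\delta_n\sqrt n)$, however large the outlier is.

Natural next steps are to let $p$ grow with $n$, to look for faster attacks or evidence that none exist, and to study the sign-change and orthogonal variants of SA from \cite{pv24}.

\appendix

\section{Auxiliary lemmas and proofs of the main results}\label{sec:proofs}

Unless stated otherwise, $C$ denotes a positive constant that depends only on $p$ and $K$ and may change between occurrences. The $\rho$th largest singular value of a matrix $L$ is $\sigma_\rho(L)$. For $B\in\cB_K$, let $\alpha_l\in\R^q$ consist of the first $q$ entries of $a_l$, and let $\beta_l\in\R^s$ consist of the last $s$ entries of $b_l$. The upper right $q\times s$ block of $P_l$ is then $\alpha_l\beta_l'$. On $\cB_K$ we have $\|P_l\|\le K^2$, and $B\mapsto P_l$ is $C$-Lipschitz.

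We use the bounded differences inequality \cite{mcdiarmid}: if $H$ is a function of independent variables, and changing the $k$th variable changes $H$ by at most $c_k$, then $\PP(H>\E H+x)\le\exp(-2x^2/\sum_kc_k^2)$ for $x>0$.

\begin{lemma}\label{lem:algebra}
Let $B,\tilde B\in\cB_K$.
\begin{itemize}
\item[(i)] Let $1\le m<p$, let $j_1,\ldots,j_m$ be distinct and let $l_1,\ldots,l_m$ be distinct. Then $\|\sum_{\nu}g_\nu\tilde\alpha_{j_\nu}\beta_{l_\nu}'\|\ge\|g\|/C$ for all $g\in\R^m$.
\item[(ii)] Let $J_1,\ldots,J_c$ be a partition of $\{1,\ldots,p\}$ with $c\ge2$. The $q\times cs$ matrix $L$ whose $\nu$th block is $\sum_{j\in J_\nu}\alpha_j\beta_j'$ satisfies $\sigma_{\min(q,c-1)}(L)\ge1/C$.
\item[(iii)] If $|J|=c\ge1$, then $\sigma_{\min(q,c)}(\sum_{l\in J}\alpha_lb_l')\ge1/C$.
\end{itemize}
\end{lemma}

\begin{proof}[Lemma \ref{lem:algebra}]
By compactness of $\cB_K$, it suffices to prove the corresponding statements about ranks. Any $s$ of the $\beta_l$ are linearly independent by definition. Any $q$ of the $\alpha_l$ are independent as well. Indeed, if $|J|=q$ and $\sum_{l\in J}g_l\alpha_l=0$, then $\sum_{l\in J}g_la_l=(0,v)$ for some $v\in\R^s$. Multiplying by $b_l'$ gives $\beta_l'v=0$ for the $s$ indices $l\notin J$, so $v=0$ and $g=0$. This also proves (iii), since the $b_l$ are independent.

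For (i), take $g\neq0$ and discard its zero entries, so that we may assume all $g_\nu\ne0$. The sum is the product of a $q\times m$ matrix of rank $\min(q,m)$ and an $m\times s$ matrix of rank $\min(s,m)$. By Sylvester's inequality, its rank is at least $\min(q,m)+\min(s,m)-m$. This is positive because $1\le m<q+s$.

For (ii), let $v'L=0$ and put $g_j=v'\alpha_j$. The map $v\mapsto g$ is injective, and $\sum_{j\in J_\nu}g_j\beta_j=0$ for each $\nu$. The left kernel of $L$ therefore has dimension at most $p-\sum_\nu\min(|J_\nu|,s)$. If all $|J_\nu|\le s$, this is zero and the rank is $q$. Otherwise it is at most $p-s-(c-1)=q-(c-1)$, and the rank is at least $c-1$. \qed
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $W$ be a random vector whose dimension, norm and Lebesgue density are bounded by constants. Let $L$ have $q$ rows and $\sigma_\rho(L)\ge\lambda>0$. Let $\Gamma\subset\R^q$ be $h$-separated, and let $t\le h$. Then, for every $v\in\R^q$,
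\[
\PP\{\operatorname{dist}(LW+v,\Gamma)\le2t\}\le C(t/h+t/\lambda)^\rho ,
\]
where $C$ depends only on $q$ and those constants.
\end{lemma}

\begin{proof}[Lemma \ref{lem:smallball}]
Rotate both spaces so that $L$ is diagonal, with entries $\sigma_j=\sigma_j(L)$, and fix all coordinates of $W$ after the $\rho$th. Then $LW+v$ stays in a box with sides $C\sigma_1,\ldots,C\sigma_\rho,0,\ldots,0$. Balls of radius $h/2$ around the points of $\Gamma$ have disjoint interiors. Comparing volumes shows that at most $C\prod_{j\le\rho}(1+\sigma_j/h)$ of these points are within $2t$ of the box. For each of them, the values of the first $\rho$ coordinates that bring $LW+v$ within $2t$ of it have volume at most $\prod_{j\le\rho}(4t/\sigma_j)$. Multiplying the two bounds and integrating over the remaining coordinates proves the claim. \qed
\end{proof}

The next lemma is the core of the protection result. Its proof assigns the latent scores to the subjects one subject at a time, an idea related to the entropy proof of Bregman's theorem \cite{radhakrishnan}. We use a martingale version because the data-dependent basis requires exponential bounds.

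\begin{lemma}\label{lem:fixed}
Let $(x_k,\zeta_k)$, $k\le n$, be i.i.d., where $\zeta_k\in\{0,1\}$ and $\PP(\zeta_k=1\mid x_k)\in[1/4,3/4]$. Suppose that $\|x_k\|\le K$ and that the densities $f(x)$ and $f(w\mid u)$ are at most $2K$. Fix $B\in\cB_K$ and $0<\sigma\le1$. Put $z_k=Bx_k+\sigma\xi_k$, and let $Z^*$ have entries $z_{\pi_l(i),l}$, with independent normal noise and permutations as in \eqref{eq:release}.

Let $F$ be the proportion of the labels $\zeta_k$ guessed correctly by a predictor based on $(Z^*,u_1,\ldots,u_n)$, and let $A=\E\max_a\PP(\zeta_1=a\mid u_1)$. For every $\varepsilon>0$ there is $c_0=c_0(p,K,\varepsilon)>0$ such that
\[
\PP(F>A+\varepsilon)\le e^{-c_0n}\qquad\text{whenever } n^p\sigma^q\ge1/c_0 .
\]
\end{lemma}

\begin{proof}[Lemma \ref{lem:fixed}]
Choose $\gamma\in(0,1)$ with $4\gamma+(1-\gamma)^{-p}-1\le\varepsilon^2/4$. In this proof, $C$ may also depend on $\gamma$. As $\sigma\le1$, taking $c_0$ small forces $n$ to be large.

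Put $v_k=(u_k,\zeta_k)$. Let $g(z\mid v)$ and $g(z)$ be the conditional and unconditional densities of $z_k$, and let $g_l$ be the $l$th marginal of $g$. Let $\bar g_l$ be the mixture of $g_l$ and the standard Cauchy density with weights $1-\gamma$ and $\gamma$. Writing $z^{(l)}$ for the coordinates of a generic $z\in\R^p$, and $z_\tau=(z_{\tau_1,1},\ldots,z_{\tau_p,p})$, define
\[
\ell(z,v)=\frac{g(z\mid v)}{\prod_l\bar g_l(z^{(l)})},\qquad
R_m=\frac1{m^p}\sum_{\tau\in\{1,\ldots,m\}^p}\ell(z_\tau,v_m).
\]

\textit{Step 1: change of measure.} Define a second law $\QQ$ for the $v_k$, $Z^*$ and the permutations. The $v_k$ keep their distribution. The entries of $Z^*$ are independent of them and of each other, with density $\bar g_l$ in column $l$. Then, for $m=n,\ldots,1$, subject $m$ receives one unassigned entry from each column, where the vector $z$ of these entries is chosen with probability proportional to $\ell(z,v_m)$.

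The entries available to subject $m$ are those that end up with subjects $1,\ldots,m$. The choice actually made therefore has probability $\ell(z_m,v_m)/(m^pR_m)$. Given the $v_k$, the joint density of $Z^*$ and the permutations under $\QQ$ is thus $(n!)^{-p}\prod_m\{g(z_m\mid v_m)/R_m\}$. Under $\PP$ it is $(n!)^{-p}\prod_mg(z_m\mid v_m)$. Hence $d\PP/d\QQ=\prod_mR_m$.

Under $\QQ$, given the keys and $Z^*$, the guesses are correct independently, with probabilities at most $\max_a\PP(\zeta_k=a\mid u_k)$. These bounds are i.i.d.\ with mean $A$. Two applications of the bounded differences inequality give $\QQ(F>A+\varepsilon)\le2e^{-n\varepsilon^2/2}$, and so
\begin{equation}\label{eq:change}
\PP(F>A+\varepsilon)\le2e^{-n\varepsilon^2/4}+\PP\Big(\sum_m\log R_m>n\varepsilon^2/4\Big).
\end{equation}

\textit{Step 2: bounds on $\ell$.} Let $\phi_\sigma$ be the density of $\cN_p(0,\sigma^2I_p)$. For $\|x\|\le K$ and $\sigma\le1$,
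\[
\phi_\sigma(z-Bx)\prod_l\{1+(z^{(l)})^2\}\le C\phi_{2\sigma}(z-Bx).
\]
Also $f(w\mid u,\zeta)\le3f(w\mid u)$. With $x=(u,w)$, it follows that
\[
\ell(z,v)\le C\int f(w\mid u)\,\phi_{2\sigma}(z-Bx)\,dw.
\]
Averaging over $v$ and using $f(x)\le2K$ gives
\[
\kappa(z):=\E\,\ell(z,v_1)=\frac{g(z)}{\prod_l\bar g_l(z^{(l)})}\le C.
\]
Using instead $f(w\mid u)\le2K$ and $\|z-Bx\|\ge\|B^{-1}z-x\|/K$ gives
\begin{equation}\label{eq:ell}
\ell(z,v)\le C\sigma^{-q}\exp\Big\{-\frac{\|\sum_l\alpha_lz^{(l)}-u\|^2}{8K^2\sigma^2}\Big\}.
\end{equation}

\textit{Step 3: the conditional mean of $R_m$.} Let $\mathcal G_m$ be generated by $(x_k,\zeta_k,\xi_k)$, $k\le m$. The tuples that do not contain $m$ contribute
\[
V_m=\frac1{m^p}\sum_{\tau\in\{1,\ldots,m-1\}^p}\kappa(z_\tau)
\]
to $\E(R_m\mid\mathcal G_{m-1})$. For any other tuple, let $J=\{l:\tau_l\ne m\}$ and $c=|J|\le p-1$. As $u_m=\sum_l\alpha_lb_l'x_m$, we have
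\[
\sum_l\alpha_lz_{\tau_l,l}-u_m=\sum_{l\in J}\alpha_lz_{\tau_l,l}+\sigma\sum_{l\notin J}\alpha_l\xi_{m,l}-\Big(\sum_{l\in J}\alpha_lb_l'\Big)x_m .
\]
The vector $x_m$ has bounded support and density. By Lemma~\ref{lem:algebra}(iii), integrating over it bounds the mean of the exponential in \eqref{eq:ell} by $C\sigma^{\min(q,c)}$, which is trivially valid also for $c=0$.

At most $m^c$ tuples have a given $J$, so they contribute at most $Cm^{c-p}\sigma^{\min(q,c)-q}$. If $c\ge q$, this is at most $C/m$. If $c<q$, it equals $Cm^{-p}\sigma^{-q}(m\sigma)^c$. This is at most $Cm^{-p}\sigma^{-q}$ when $m\sigma\le1$, and at most $Cm^{q-p}\le C/m$ otherwise. Therefore
\[
\E(R_m\mid\mathcal G_{m-1})\le V_m+d_m,\qquad d_m:=C(m^{-1}+m^{-p}\sigma^{-q}).
\]

\textit{Step 4: concentration.} By Step 3, $\prod_m\{R_m/(V_m+d_m)\}$ has mean at most one. Markov's inequality and the concavity of the logarithm show that, with probability at least $1-e^{-\gamma n}$,
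\[
\sum_m\log R_m\le\gamma n+\sum_m\log(1+d_m)+H,\qquad H:=\sum_m\frac{V_m-1}{1+d_m}.
\]
Since $\int_0^\infty\log(1+x^{-p})\,dx<\infty$, the middle sum is at most $C(1+\log n+\sigma^{-q/p})$.

If $\tau$ has distinct entries, then $z_\tau$ has density $\prod_lg_l$, so $\E\kappa(z_\tau)\le(1-\gamma)^{-p}$. At most $Cm^{p-1}$ tuples have a repeated entry. Hence
\[
\E H\le n\{(1-\gamma)^{-p}-1\}+C(1+\log n).
\]
Changing $z_k$ changes $V_m$ by at most $C/m$, and only for $m>k$. It thus changes $H$ by at most $C\log(en/k)$. As $\sum_k\log^2(en/k)\le5n$, we get $H\le\E H+\gamma n$ with probability at least $1-e^{-n/C}$.

When $c_0$ is small, the terms $C(1+\log n+\sigma^{-q/p})$ total at most $\gamma n$. By the choice of $\gamma$, the last probability in \eqref{eq:change} is then at most $e^{-\gamma n}+e^{-n/C}$. Decreasing $c_0$ if necessary completes the proof. \qed
\end{proof}

\begin{proof}[Proposition \ref{prop:attack}]
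We drop the subscript $n$ and put $\eta=(tr)^{1/2}$. The quantities $\delta/t$, $t/\eta=\eta/r$, $\theta^{1/q}$ and $1/n$ tend to zero. Let $K\le n$ tend to infinity so slowly that they still do after multiplication by any of the finitely many constants $C=C(p,K)$ below. This choice depends only on the dimensions and the sequences $\delta,r,h$. For large $n$, we have $t\le\eta\le r\le h$.

\textit{Step 1: regular rows.} Let $D$ be the event that $\|x\|\le K$ and $f(w\mid u)\le K$. Call a record \textit{good} if it satisfies $D$ and $\PP(D\mid u)\ge1/2$. By Markov's inequality, a record fails to be good with probability at most $3\PP(D^c)\to0$. Let $\mathcal F$ be generated by the keys, the set of good indices and the permutations. Given $\mathcal F$, the $w_k$ are independent, and the good ones have norm at most $K$ and density at most $2K$.

Call a row \textit{regular} if its $p$ records are distinct and good, and it shares at most one record with each other row. The records of row $i$ fail to be distinct with probability at most $p^2/n$. If they are distinct, another row contains two of them only if
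\[
\pi_{l'}^{-1}(\pi_l(i))=\pi_{j'}^{-1}(\pi_j(i))
\]
for some $l\ne j$, $l'\ne l$, $j'\ne j$ and $l'\ne j'$. Each such event has conditional probability $1/(n-1)$. So all but $o_P(n)$ rows are regular. Likewise, all but $o_P(n)$ rows are \textit{quiet}, meaning that $\|\delta\xi_i\|\le t/(2pK^2)$. The set of rows containing record $k$ is called the \textit{star} of $k$.

\textit{Step 2: faithful tuples.} Fix $B^\circ,\tilde B\in\cN$. For a tuple $\tau$ of distinct regular rows, put
\[
x_\tau^\circ=\sum_{j,l}\tilde P_jP_l^\circ x_{\pi_l(i_j)}=\sum_kM_kx_k,\qquad
M_k=\sum_{(j,l):\,\pi_l(i_j)=k}(\tilde b_j'a_l^\circ)\,\tilde a_j(b_l^\circ)' .
\]
At most $p^2$ records occur, and $\sum_kM_k=I_p$. Let $N_k$ be the upper right $q\times s$ block of $M_k$. Call $\tau$ \textit{faithful} if $\|N_k\|\le\eta$ for all $k$. This property is $\mathcal F$-measurable.

The pairs $(j,l)$ defining $M_k$ have distinct $j$ by regularity, and distinct $l$ because the rows are distinct. If $k$ is not contained in all $p$ rows, Lemma~\ref{lem:algebra}(i) therefore gives $\|M_k\|\le C\|N_k\|$.

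Suppose that $\tau$ is faithful. Since $\sum_kM_k=I_p$ and $C\eta\to0$, some record $k$ must be contained in all $p$ rows. By regularity, there is only one such record. Thus the rows of $\tau$ form the star of $k$, and
\begin{equation}\label{eq:faithful}
\|x_\tau^\circ-x_k\|=\Big\|\sum_{k'\ne k}M_{k'}(x_{k'}-x_k)\Big\|\le C\eta .
\end{equation}

\textit{Step 3: unfaithful tuples.} Let $\mathcal T$ be the set of unfaithful tuples of distinct regular rows for which the key part of $x_\tau^\circ$ is within $2t$ of $\Gamma$. Given $\mathcal F$, this key part is an affine function of the $w_k$ involved, with linear part $L=(N_k)_k$.

Join two rows of $\tau$ when they share a record, and let $J_1,\ldots,J_c\subset\{1,\ldots,p\}$ index the connected components. Each row shares records with at most $p^2$ others, so at most $Cn^c$ tuples have $c$ components.

If $c=1$, unfaithfulness gives $\sigma_1(L)\ge\eta$. Lemma~\ref{lem:smallball} then yields $\PP(\tau\in\mathcal T\mid\mathcal F)\le C(t/h+t/\eta)$.

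If $c\ge2$, add a vector $v_\nu\in\R^s$ to every $w_k$ occurring in component $\nu$. As $\sum_lP_l^\circ=I_p$, the key part of $x_\tau^\circ$ changes by
\[
\sum_\nu\sum_{j\in J_\nu}\tilde\alpha_j\tilde\beta_j'v_\nu .
\]
So $L$, composed with a map of norm at most $p$, is the matrix of Lemma~\ref{lem:algebra}(ii) for $\tilde B$. Hence $\sigma_{\min(q,c-1)}(L)\ge1/C$, and Lemma~\ref{lem:smallball} yields $\PP(\tau\in\mathcal T\mid\mathcal F)\le C(t/h)^{\min(q,c-1)}$.

Since $q\le p-1$, we have $nt/h\le\theta^{1/q}$. For large $n$, this gives $n^{c-1}(t/h)^{\min(q,c-1)}\le\theta^{1/q}$ whenever $2\le c\le p$. Altogether,
\[
\E(|\mathcal T|\mid\mathcal F)\le\mu:=Cn(t/\eta+\theta^{1/q})=o(n).
\]

We now use the disjointness argument of \cite{erdos}. For tuples with pairwise disjoint sets of records, the events $\{\tau\in\mathcal T\}$ are independent given $\mathcal F$. Let $m=\lceil e^2\mu+\sqrt n\rceil=o(n)$. The probability that $\mathcal T$ contains $m$ such tuples is at most $\mu^m/m!\le e^{-\sqrt n}$. Since $|\cN|\le n^{\mathcal O(1)}$, with probability tending to one this happens for no pair $(B^\circ,\tilde B)$. We work on this event, on which $B^\circ$ may be chosen depending on the data.

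\textit{Step 4: few accepted tuples are false.} With probability tending to one, $B\in\cB_{K/2}$. Rounding its entries then gives $B^\circ\in\cN$ with $\|B-B^\circ\|\le pt/n$. For every $\tilde B$ and every tuple of regular, quiet rows,
\begin{equation}\label{eq:approx}
\|\hat x_\tau-x_\tau^\circ\|\le t/2+Ct/n\le t .
\end{equation}

Call an accepted tuple \textit{false} if one of its rows is irregular or not quiet, or if it is unfaithful. Each row lies in at most $p$ accepted tuples, so $o_P(n)$ tuples are false for the first reason. By \eqref{eq:approx}, the other false tuples belong to $\mathcal T$. An accepted tuple shares records with at most $p^4$ accepted tuples, itself included, so there are at most $p^4m$ of these. The number of false tuples is thus $o_P(n)$, uniformly in $\tilde B$.

The remaining accepted tuples have distinct sets of rows, so they are the stars of distinct records. By \eqref{eq:faithful} and \eqref{eq:approx}, their points are within $C\eta+t\le r$ of these records.

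\textit{Step 5: many tuples are accepted.} It remains to show that $n-o_P(n)$ tuples are accepted for $\tilde B=B^\circ$, since the algorithm maximizes this number. For all but $o_P(n)$ records $k$, we have $u_k\in\Gamma$ and all rows containing $k$ are regular and quiet. These records have distinct stars. For such a $k$, the tuple $\tau=(\pi_1^{-1}(k),\ldots,\pi_p^{-1}(k))$ has distinct rows and $x_\tau^\circ=x_k$. It is admissible by \eqref{eq:approx}.

If no ordering of this star is accepted, one of its rows lies in $p$ other accepted tuples. That row belongs to only $p-1$ other stars, so one of these tuples is false. A false tuple blocks at most $p^2$ records in this way. Hence all but $o_P(n)$ stars are accepted. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}(i)]
Put $h=n^{-1/q}(n^{p/q}r_n)^{1/2}$. Then $nh^q\to0$ and $n^{p-1}(r_n/h)^q\to0$. Let $\Gamma$ consist of the keys that have no other key within distance $h$. The Lebesgue differentiation theorem and dominated convergence give
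\[
\PP(u_1\notin\Gamma)\le\E\min\{1,\;n\PP(\|u_2-u_1\|\le h\mid u_1)\}\to0,
\]
so Proposition~\ref{prop:attack} applies.

Let $\hat w_k$ be the confidential part of any output point whose key part is within $r_n$ of $u_k$, and zero if there is none. Suppose that $u_k\in\Gamma$ and that record $k$ is matched. Its matched point then qualifies. No point matched to another record qualifies, since $2r_n<h$ for large $n$. So $\|\hat w_k-w_k\|\le r_n$ unless an unmatched output point is used. There are $o_P(n)$ unmatched points, and each qualifies for at most one key in $\Gamma$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}(ii)]
Obtain $\zeta_k$ by flipping $\psi(x_k)$ independently with probability $1/4$. This maps both the accuracy of any predictor and the baseline by $a\mapsto1/4+a/2$. It therefore suffices to show that $\E F\le A+o(1)$, with $F$ and $A$ defined for the labels $\zeta_k$ as in Lemma~\ref{lem:fixed}. All bounds below are uniform in $\psi$ and $\hat\psi$.

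Fix $\varepsilon\in(0,1/2)$. Define good records as in the proof of Proposition~\ref{prop:attack}, adding the condition $f(x)\le K$ to the event $D$. Fix $K$ so large that $\limsup_n\PP(B\notin\cB_K)\le\varepsilon$ and a record is good with probability at least $1-\varepsilon/2$. The law of a good record satisfies the assumptions of Lemma~\ref{lem:fixed}. Its baseline $A'$ obeys $(1-\varepsilon/2)A'\le A$, so $A'\le A+\varepsilon$. The set $G$ of good indices has $|G|\ge(1-\varepsilon)n$ with probability tending to one.

We first discretize the basis. By the logarithmic moment, there is a deterministic sequence $1\le H_n=e^{o(n)}$ with $\PP(\max_k\|x_k\|>H_n)\to0$. Let $\cN'\subset\cB_K$ be a net of mesh $\min(\delta_n,1)/(nH_n)$. Since $\delta_n\ge n^{-p/q}$ eventually, we can take $|\cN'|=e^{o(n)}$. For $\bar B\in\cN'$, let $Y^{\bar B}$ be the release \eqref{eq:release} made with $\bar B$, and let $B^\circ$ be a point of $\cN'$ closest to $B$.

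Condition on the data, the labels, $B$ and the permutations. If $B\in\cB_K$ and $\max_k\|x_k\|\le H_n$, the means of the Gaussian matrices $Y$ and $Y^{B^\circ}$ differ by at most $C\delta_n/\sqrt n$ in Frobenius norm. Their laws then differ by at most $C/\sqrt n$ in total variation. Replacing $Y$ by $Y^{B^\circ}$ thus changes $\E F$ by at most $\varepsilon+o(1)$.

Now fix $\bar B\in\cN'$. Condition on $G$, with $|G|\ge(1-\varepsilon)n$, and on the records and labels outside $G$. Put $\sigma=\min(\delta_n,1)/K$, and let $Z^*$ be the matrix of Lemma~\ref{lem:fixed} for the good records and the basis $\bar B$. The release $Y^{\bar B}$ can be simulated from $Z^*$ as follows. Insert the noisy scores of the other records at uniformly random positions, independently in each column. Then apply $\bar B^{-1}$ to each row and add Gaussian noise with covariance matrix
\[
\delta_n^2I_p-\sigma^2\bar B^{-1}(\bar B^{-1})'\succeq0 .
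\]
The randomness used here is independent of the good records and $Z^*$, and $|G|^p\sigma^q\to\infty$. Lemma~\ref{lem:fixed} therefore applies for large $n$. Counting every guess outside $G$ as correct, we find that the predictor applied to $Y^{\bar B}$ has $F\le A+3\varepsilon$, except with conditional probability at most $e^{-c_0n/2}$.

A union bound over the $e^{o(n)}$ points of $\cN'$ shows that, with probability tending to one, this holds for all $\bar B$ simultaneously, and in particular for $B^\circ$. For the actual release we conclude that $\E F\le A+4\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the claim follows. \qed
\end{proof}

\begin{proof}[Corollary \ref{cor:utility}]
Part (ii) of Theorem~\ref{thm:main} applies because $n^{p/q-1}\to\infty$. By Assumption~\ref{ass:basis}, $\|P_l\|=\mathcal O_P(1)$, so the noiseless rows have mean squared norm $\mathcal O_P(1)$. The noise vectors have mean squared norm $\mathcal O_P(n^{-2})$. The Cauchy--Schwarz inequality gives the bounds for the mean and the covariance matrix. \qed
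\end{proof}

\end{document}
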